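# The price of objectivity in inductive inference

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent predicts a binary sequence using a countable list of theories, one of which is true. Her inference rule may be any Borel function of the list and of a subjective criterion, provided it is unaffected by renaming the theories. When theories can be attached to labels in any way, a type of criterion either determines a strictly positive prior, and then permits learning, or secures no worst-case guarantee beyond that of a strategy that ignores the list. When problems are restricted to a Borel domain, we prove a minimax theorem. The least worst-case upper limit of average regret equals the supremum of what Nature can force with lotteries under which every measurable, label-free feature of the problem is almost surely constant. Both results allow random theories with arbitrary dependence.

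## 1. Introduction

### 1.1 Inductive inference

Evidence usually leaves many theories standing, and they disagree about what comes next. Gilboa and Samuelson (2012) argue that the choice among them must rest on something subjective. In their model, an agent who maximizes likelihood and breaks ties evenly predicts no better than chance. An agent who breaks ties by a fixed *discriminating* order, in which only finitely many theories rank at or above any given one, eventually predicts deterministic data perfectly. They conclude that subjectivity is indispensable, and that fine discrimination is what makes it work.

This evidence concerns particular procedures. A defender of objectivity can reply that the wrong procedure was tested. An unlimited reasoner could inspect everything her theories say about every possible future, solve minimax problems, or derive a canonical prior from the geometry of her set of theories. If she does need subjective input, perhaps much less than a discriminating order would do.

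This paper determines what can be guaranteed when all such procedures are allowed.

### 1.2 Objectivity and subjectivity

We call a rule objective if its predictions depend on the data and on what the theories say, but not on the order in which the theories are listed. A subjective criterion is additional structure on the list, such as a ranking, a score, or a similarity relation. We require rules to be measurable, but not computable.

For an example in the spirit of Goodman (1954), suppose the agent's theories are all the sequences that differ from some sequence $\omega$ in finitely many places. If she has a favorite theory, she can follow it and make finitely many mistakes. An objective rule has no favorite, and must act identically when finitely many terms of $\omega$ are changed. If $\omega$ is drawn by coin tossing, the zero–one law makes her strategy almost surely constant, and she is right half the time.

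This argument is familiar from hat puzzles (Hardin and Taylor 2008). We show that, in general form, it accounts for every failure of objective learning.

### 1.3 Results

We obtain three results about Borel rules.

- **Subjective criteria are all or nothing.** Suppose theories can be attached to labels in any way. If a type of criterion determines a discriminating order, every listed theory can be learned. If it does not, then whatever a rule guarantees across all lists from a given set of theories is also guaranteed by one strategy that never consults the list.
- **Every rule reveals a prior.** Its weights depend only on the criterion. For deterministic theories, a rule using only these weights makes no more expected mistakes on any list than the original rule makes on a uniformly random list, up to a logarithmic term.
- **The price of objectivity obeys a minimax theorem.** On any Borel domain of problems, either an objective rule learns in every case, or one lottery over cases makes every objective rule fail almost surely. Such lotteries determine the exact worst-case regret.

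Section 3 contains the first two results and Section 4 the third. Section 5 discusses their scope.

The paper complements work on learning a fixed class of processes, with no invariance requirement. Putnam (1963) and Belot (2020) study what a single predictor must miss, and Lu (2026) characterizes the classes learnable with finitely many mistakes. Ryabko (2010, 2019) shows that, under logarithmic loss, a suitable discrete prior on the class nearly matches any predictor. Our question is whether a successful predictor can be obtained from the problem itself.

The closest mathematical precedents lie elsewhere. When there is no criterion at all, the negative half of our first result is essentially Friedman's (1981) Borel diagonalization argument. Harrington, Kechris, and Louveau (1990) show that a Borel equivalence relation whose classes cannot be measurably named by real numbers has a nontrivial ergodic measure. That measure need not obstruct prediction, as Example 3 shows. Joyce and Preiss (1995) and Feng and Huang (2012) construct measures witnessing packing dimension and packing entropy, with no ergodicity requirement. Our minimax theorem needs one measure that is both ergodic and unpredictable. Kechris and Wolman (2024) study invariant selection in general and find both dichotomies and obstacles to them.

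## 2. The model

### 2.1 Theories and predictions

An outcome $y_n\in\{0,1\}$ occurs in each period $n\in\mathbb N=\{0,1,\dots\}$. Let $H$ be the set of finite histories, and write $h_n=(y_0,\dots,y_{n-1})$. We suppress the fixed inputs that appear in Gilboa and Samuelson's model.

A *theory* is an element $d$ of $T=[0,1]^H$, where $d(h)$ is the probability of outcome 1 after $h$. It is deterministic if its values lie in $\{0,1\}$.

A *strategy* is an element $s$ of $S=[0,1]^H$, where $s(h)$ is the probability of predicting 1. Predictions do not affect outcomes, so a strategy also summarizes any procedure that uses private randomization, memory, or inertia. Both spaces carry the product topology.

### 2.2 Payoffs

A correct prediction pays 1 and an incorrect one pays 0. Average payoff and regret are

$$\pi_n(s,d)=\frac1n\,\mathbb E_d\sum_{j<n}\big[s(h_j)y_j+(1-s(h_j))(1-y_j)\big],$$

$$R_n(s,d)=\max_{s'}\pi_n(s',d)-\pi_n(s,d),\qquad R(s,d)=\limsup_n R_n(s,d).$$

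The strategy $s$ *learns* $d$ if $R(s,d)=0$.

The function $R_n$ is continuous, takes values in $[0,1]$, and is affine in $s$. Changing $s$ by at most $\varepsilon$ at each history of length below $n$ changes $R_n$ by at most $\varepsilon$.

### 2.3 Subjective criteria

The agent holds a list $x=(x_0,x_1,\dots)\in T^{\mathbb N}$, possibly with repetitions. A *renaming* is a permutation $\theta$ of the labels $\mathbb N$, and it acts on lists by $(\theta x)_{\theta(i)}=x_i$. Renamings form a Polish group under pointwise convergence.

A *type of criterion* is a nonempty Polish space $Y$ together with a relation $c\xrightarrow{\theta}c'$, read "after renaming by $\theta$, $c$ expresses the same judgments as $c'$."

**Assumption 1.** The set of triples $(c,\theta,c')$ with $c\xrightarrow{\theta}c'$ is analytic. Moreover, $c\xrightarrow{\mathrm{id}}c$; if $c\xrightarrow{\theta}c'$, then $c'\xrightarrow{\theta^{-1}}c$; and if also $c'\xrightarrow{\theta'}c''$, then $c\xrightarrow{\theta'\theta}c''$.

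Analytic sets are continuous images of Polish spaces, and include all Borel sets. The absence of a criterion is the case in which $Y$ is a single point related to itself by every renaming.

### 2.4 Inference rules

A *rule* is a Borel map $\sigma:Y\times T^{\mathbb N}\to S$ such that

$$c\xrightarrow{\theta}c'\quad\Longrightarrow\quad\sigma(c',\theta x)=\sigma(c,x).\tag{1}$$

A rule need not rank theories, use likelihoods, or follow any one theory.

## 3. Unrestricted problems: Which subjective criteria work?

### 3.1 Discriminating types

A function $f$ on $Y\times\mathbb N$ is *label-free* if $f(c',\theta(i))=f(c,i)$ whenever $c\xrightarrow{\theta}c'$. A set is label-free if its indicator is.

A type is *discriminating* if there is a label-free Borel function $C:Y\times\mathbb N\to\mathbb N$ such that $\{i:C(c,i)\le k\}$ is finite for all $c$ and $k$. In other words, a discriminating order can be derived from the criterion.

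Equivalently, there is a label-free Borel prior $p(c,\cdot)$ that is strictly positive on every label. Given $C$, take $p(c,i)$ proportional to $2^{-C(c,i)}/\#\{j:C(c,j)=C(c,i)\}$. Given $p$, take $C=\lfloor1/p\rfloor$.

### 3.2 All or nothing

**Proposition 1.** *Let Assumption 1 hold.*

*(i) If the type is discriminating, there is a rule $\sigma$ such that $\sigma(c,x)$ learns $x_i$ for all $c$, $x$, and $i$.*

*(ii) If it is not, then for every rule $\sigma$ and every nonempty $U\subseteq T$ there is a strategy $s^*$ with the following property. For every countable $D\subseteq U$, there are a criterion $c$ and a list $x\in U^{\mathbb N}$ containing all of $D$ such that $\sigma(c,x)=s^*$.*

Part (ii) mentions no payoffs and imposes no regularity on $U$. Take any definition of a strategy's succeeding against a theory. If $\sigma$ succeeds against every listed theory, for all criteria and all lists from $U$, then $s^*$ succeeds against all of $U$. Narrowing the possibilities to a countable list has added nothing to the guarantee.

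For instance, let $U$ be the set of deterministic theories, and let $d(h)=1$ exactly when $s^*(h)\le1/2$. On some list containing $d$, the rule earns at most $1/2$ in every period when $d$ is true. For any limit criterion between the lower and upper limits of $\pi_n$, the best guaranteed payoff is therefore either 1 or $1/2$, according as the type is or is not discriminating.

The proof of (ii) finds a family of criteria within which infinitely many labels can be moved onto one another. Placing theories generically on those labels forces the rule to be constant. The difficulty is that no individual criterion need have any symmetry.

### 3.3 Two examples

**Example 1.** Let $Y$ be a single criterion, with an analytic group of symmetries. It is discriminating exactly when every orbit of the group is finite. Indeed, a label-free function is constant on orbits, and when orbits are finite we can let $C$ be the least label in the orbit.

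An order with an infinite indifference class therefore fails, whatever rule uses it. So does a strict order arranged like the integers or the rationals. So does a complexity function specified only up to bounded error, since every transposition is then a symmetry. ♦

**Example 2.** Let $Y$ consist of the assignments of distinct scores in $[0,1]$ to labels, with renamings permuting the scores. No such criterion has a nontrivial symmetry, yet the type is not discriminating. If it had a label-free positive prior $p$, then under independent uniform scores the numbers $\mathbb E\,p(c,i)$ would be positive and equal, and would sum to 1. ♦

### 3.4 The revealed prior

For deterministic theories, a prior can be read off the rule's behavior. Let $\lambda$ be the distribution of a list whose entries $x_i(h)$ are independent fair bits. Almost every such list has distinct members and can fit every finite history, as Gilboa and Samuelson assume.

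**Proposition 2.** *Let Assumption 1 hold. For every rule $\sigma$ there is a label-free Borel function $\rho\ge0$, with $\sum_i\rho(c,i)\le1$, that has the following properties. Write $K=\log_2(1/\rho(c,i))$.*

*(i) For all $c$, $i$, and $n\ge1$,*
$$\Big|\int\pi_n(\sigma(c,x),x_i)\,d\lambda-\tfrac12\Big|\le\sqrt{2^n\rho(c,i)}.$$
*If $K<\infty$, the total expected number of mistakes when $x\sim\lambda$ and $x_i$ is true is at least $K/2-\log_2(K+1)-3/2$.*

*(ii) There is a rule, depending on $c$ only through $\rho(c,\cdot)$, that makes at most $K/2$ expected mistakes on every deterministic list when $x_i$ is true.*

*(iii) If the type is not discriminating, there are $c$ and $i$ such that $\pi_n(\sigma(c,x),x_i)\to1/2$ for $\lambda$-almost every $x$.*

Thus the revealed weights capture nearly all of the rule's ability to avoid mistakes on random lists. Part (iii) shows that failure does not depend on repeated theories or specially chosen lists.

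## 4. Restricted problems: The price of objectivity

Proposition 1 lets theories be combined freely. In applications, the listed theories may be related to one another and to the criterion. Objective reasoning can then be useful without being sufficient.

### 4.1 Domains

A *domain* consists of a set $Z$ of cases, a true process $d_z\in T$ for each case, and an equivalence relation $\sim$ that identifies the cases the agent must treat alike.

**Assumption 2.** $Z$ is a nonempty standard Borel space, $z\mapsto d_z$ is Borel, and $\sim$ is analytic.

The leading example is any Borel set of triples $z=(c,x,i)$, with $d_z=x_i$, where two cases are equivalent if their pairs $(c,x)$ differ by a renaming. Another example identifies all lists that contain the same set of theories.

A *rule on the domain* is a Borel map $\sigma:Z\to S$ that is constant on equivalence classes. Define

$$V=\inf_\sigma\ \sup_{z\in Z}R(\sigma(z),d_z).$$

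For a domain of lists with no criterion, $V$ is the price of objectivity, since a discriminating order would bring regret to zero.

A *lottery* is a Borel probability measure on $Z$. Call it *uninformative*, or ergodic, if every Borel union of equivalence classes has probability 0 or 1. Under such a lottery, each measurable question the agent can ask about her problem has an answer known in advance. In particular, every rule is almost surely constant.

### 4.2 A minimax theorem

**Proposition 3.** *Let Assumption 2 hold.*

*(i) The infimum defining $V$ is attained.*

*(ii) For every $\delta<V$ there is an uninformative lottery $\nu$ such that every rule $\sigma$ satisfies $R(\sigma(z),d_z)\ge\delta$ for $\nu$-almost every $z$.*

*(iii) Consequently,*
$$\min_\sigma\ \sup_z R(\sigma(z),d_z)\;=\;\sup_{\nu\ \mathrm{uninformative}}\ \inf_{s\in S}\int R(s,d_z)\,d\nu.\tag{2}$$

The inner problem on the right of (2) is that of an ordinary Bayesian who knows $\nu$ and sees only the data. The result also gives a uniformity principle: if for each lottery some rule learns almost surely, then one rule learns in every case.

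The proof starts from finite sets of equivalent cases that no strategy handles well at a given horizon. We call these riddles. An analytic set of cases without riddles at late horizons can be handled by a single rule. If the whole domain cannot be handled, we build a tree of cases with a riddle beyond every node, in which finitely many changes to a branch preserve equivalence.

Nature must now choose a random branch. Steering toward riddles requires conditioning on her earlier choices, whereas the zero–one law requires independence. She reconciles the two by drawing independent blocks. Within each block she steers toward a riddle once for every possible value of the earlier blocks. One of those attempts addresses the value that actually occurred.

### 4.3 Deterministic processes

If $d_z$ is deterministic, let $h_n(z)$ be the history it generates. For $h$ of length $n$, write $\nu[h]=\nu\{z:h_n(z)=h\}$.

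**Proposition 4.** *Let Assumption 2 hold, with every $d_z$ deterministic. Some rule learns in every case if and only if, for every uninformative lottery $\nu$,*
$$\tfrac1n\log_2\nu[h_n(z)]\to0\quad\text{for }\nu\text{-almost every }z.$$

Further subjective input is thus needed exactly when Nature can generate positive upper entropy without revealing anything through the problem she poses.

**Example 3.** Fix $J\subseteq\mathbb N$. Let cases be outcome sequences, with two cases equivalent if they differ in finitely many periods, all in $J$. Then $V$ is half the upper density of $J$. The agent attains this by following the commonly predicted outcome outside $J$ and tossing a coin in $J$. Nature enforces it by putting zeros outside $J$ and fair bits in $J$.

If $J$ is infinite with density zero, objective learning is possible, although the zero–one law rules out any Borel choice of one theory from each class. If $J$ has positive upper density, objective learning fails, but one favorite theory restores it. ♦

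**Example 4.** Let $Z\subseteq\{0,1\}^{\mathbb Z}$ be nonempty, closed, and shift-invariant. Case $z$ generates $z_0,z_1,\dots$, and shifts are equivalent. The agent knows the entire course of events, but not today's date.

She can learn objectively exactly when $Z$ has zero topological entropy. If it does, there are subexponentially many histories of each length, and the Borel–Cantelli lemma gives the condition in Proposition 4. Otherwise the variational principle supplies an ergodic shift-invariant measure of positive entropy, which violates that condition by the Shannon–McMillan–Breiman theorem. ♦

## 5. Discussion

### 5.1 Measurability

Some regularity is necessary. The axiom of choice selects an enumeration of every countable set of theories, and learning from that enumeration satisfies (1). Such a rule has made a subjective choice for each problem in advance. Zame (2007) uses measurability in a similar way in studying intergenerational equity.

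The value $V$ does not depend on our choice of Borel measurability. The proof of Proposition 3(ii) applies to every invariant rule that is measurable for the completion of the constructed lottery.

### 5.2 Built-in preferences

Our results concern rules that must serve a range of problems. For one fixed countable set of theories, a rule can have an enumeration built in. More generally, we allow rules to contain any fixed measurable notion of simplicity. This strengthens the negative results. It also means that $V=0$ says only that no further, problem-specific subjective input is needed.

Rules may also display inertia. Gilboa and Samuelson show that inertia succeeds when replacement theories are drawn from a strictly positive measure. Proposition 1 shows that, on unrestricted problems, something that determines such a measure is indispensable.

### 5.3 The long run

Propositions 1 and 2 apply to Gilboa and Samuelson's Banach-limit payoffs. Propositions 3 and 4 use the upper limit of regret, so failure there means poor performance at infinitely many horizons. We do not prove a minimax theorem for a prescribed Banach limit.

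## Appendix: Proofs

We use the following facts from Kechris (1995), along with the usual closure properties of analytic sets.

- Disjoint analytic sets in a Polish space are separated by a Borel set (Theorem 14.7).
- A Borel map from a Polish space to a separable metric space is continuous for some finer Polish topology with the same Borel sets (Theorem 13.11).
- In any topological space, a nonmeager Borel set is comeager in some nonempty open set (Propositions 8.22 and 8.26).

### Three lemmas

The first lemma is the standard exponential-weights bound (see Cesa-Bianchi and Lugosi 2006).

**Lemma 1.** *Given strategies $s_k$ and weights $p_k>0$ with $\sum_kp_k\le1$, there is a strategy $s$ such that*
$$R_n(s,d)\le R_n(s_k,d)+\frac{1+\ln(1/p_k)}{\sqrt n}\qquad\text{for all }d,\ k,\ n\ge1.$$
*It is a Borel function of the pairs $(s_k,p_k)$ and does not depend on their order.*

*Proof.* Put $\eta_n=n^{-1/2}$ and $b_n=\sum_{j=1}^n\eta_j/8\le\sqrt n/4$. Along an outcome sequence, let $g_k(n)$ and $g(n)$ be the total payoffs of $s_k$ and $s$ in the first $n$ periods. After $n$ periods, let $s$ average the $s_k$ with weights proportional to $p_ke^{\eta_{n+1}g_k(n)}$. Define
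$$\Phi_n(\eta)=\sum_kp_k\exp\big(\eta[g_k(n)-g(n)-b_n]\big).$$
Hoeffding's lemma gives $\Phi_{n+1}(\eta_{n+1})\le\Phi_n(\eta_{n+1})$. Hölder's inequality gives $\Phi_n(\eta_{n+1})\le\Phi_n(\eta_n)^{\eta_{n+1}/\eta_n}$ for $n\ge1$. Since $\Phi_0\le1$, we have $\Phi_n(\eta_n)\le1$ for all $n\ge1$. Hence $g_k(n)-g(n)\le\sqrt n\,(\ln(1/p_k)+1/4)$. Take expectations and divide by $n$. ∎

The second lemma is the standard invariant form of separation. A set is *invariant* if it is a union of equivalence classes.

**Lemma 2.** *For an analytic equivalence relation, finitely many invariant analytic sets with empty intersection have invariant Borel supersets with empty intersection.*

*Proof.* Suppose $A$ and $A'$ are disjoint, invariant, and analytic. Choose a Borel set $B_0\supseteq A$ disjoint from $A'$. The union of the classes meeting $B_r$ is analytic and disjoint from $A'$, so it lies in a Borel set $B_{r+1}$ disjoint from $A'$. Then $\bigcup_rB_r$ is invariant and Borel, and separates $A$ from $A'$. In general, enlarge the sets one at a time, separating each from the intersection of the current others. ∎

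The third lemma adapts the method behind the $\mathbb G_0$ dichotomy of Kechris, Solecki, and Todorcevic (1999); see also Miller (2012). The use of large sets of finite configurations follows a proof of that dichotomy due to Anton Bernshteyn.

Let $Z$ be a Polish space of *points* and $L$ a Polish space of *links*. Each link has a source and a target in $Z$, both depending continuously on the link. Let $\mathcal I$ be a family of Borel subsets of $Z$ that is closed under countable unions, contains $\varnothing$, and does not contain $Z$.

We will recursively choose integers $m_k\ge1$ and words $u_k\in W_k=\prod_{j<k}\{0,\dots,m_j-1\}$. A *0-configuration* is a point, placed at the empty word. A *$(k+1)$-configuration* consists of

- $k$-configurations $\gamma_0,\dots,\gamma_{m_k-1}$, called its components, and
- for each $0<i<m_k$, a link from $\gamma_0(u_k)$ to $\gamma_i(u_k)$.

Its point at the word $wi$ is $\gamma_i(w)$. By induction, the links of a $k$-configuration sit on the edges of a tree with vertex set $W_k$.

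The $k$-configurations form a closed subset of a finite product of copies of $Z$ and $L$. We give them the maximum of fixed complete metrics bounded by 1. A configuration *avoids* $B$ if none of its points lies in $B$. A set of configurations is *large* if, for each $B\in\mathcal I$, it has a member avoiding $B$. Thus $P_0=Z$ is large.

**Lemma 3.** *(a) Let $P_k$ be a closed set of $k$-configurations and let $u_k\in W_k$. For each $m$, let $O_m$ be an open set of $(k+1)$-configurations with $m$ components. Suppose that for every $B\in\mathcal I$, some $O_m$ has a member that avoids $B$ and has all its components in $P_k$. Then some $O_{m_k}$ contains a large closed set $P_{k+1}$ of diameter at most $2^{-k-1}$, whose members have all their components in $P_k$.*

*(b) Suppose this is done for every $k$, and let $\Omega=\prod_j\{0,\dots,m_j-1\}$. For each tail $v=(v_k,v_{k+1},\dots)$ there is $\gamma^k_v\in P_k$, continuous in $v$, such that the $i$th component of $\gamma^{k+1}_v$ is $\gamma^k_{iv}$. In particular, $\varphi(a)=\gamma^0_a$ is a continuous map $\Omega\to Z$, and $\gamma^k_v(w)=\varphi(wv)$.*

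*Proof.* (a) Write each $O_m$ as a countable union of closed sets of the required diameter. Intersect each with the closed set of configurations whose components lie in $P_k$. If none of the resulting sets were large, each would have a witness in $\mathcal I$. The union of these witnesses would contradict the hypothesis.

(b) For $l\ge k$, start from the members of $P_l$ and pass successively to components $v_{l-1},\dots,v_k$. This gives nonempty subsets of $P_k$ that decrease with $l$ and have diameter at most $2^{-l}$. Their closures meet in a single point $\gamma^k_v\in P_k$. The $l$th set depends on finitely many coordinates of $v$, which gives continuity. Compatibility holds because passing to a component is continuous. ∎

### Proof of Proposition 1

For (i), apply Lemma 1 with the label-free prior $p(c,i)$ and the best replies $s_i(h)=\mathbf 1\{x_i(h)>1/2\}$. We turn to (ii).

**Step 1: Configurations of criteria.** Let $Z=Y\times\mathbb N$. Choose a Polish space $L_0$ that maps continuously onto the set of triples $c\xrightarrow{\theta}c'$, and let $L=L_0\times\mathbb N^2$. A link over $(c,\theta,c')$ with labels $(i,i')$ goes from $(c,i)$ to $(c',i')$ and *carries* $\theta$.

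Let $\mathcal I$ consist of the countable unions of label-free Borel sets $B$ whose sections $B_c=\{i:(c,i)\in B\}$ are all finite. If $Z=\bigcup_kB_k$ were such a union, then $C(c,i)=\min\{k:(c,i)\in B_k\}$ would make the type discriminating. Hence $Z\notin\mathcal I$.

Consider a $k$-configuration with points $(c_w,i_w)$. Composing renamings and their inverses along the tree path from $w$ to $w'$ gives a renaming $\theta_{w'w}$ with
$$c_w\xrightarrow{\theta_{w'w}}c_{w'},\qquad\theta_{w''w'}\theta_{w'w}=\theta_{w''w}.$$
Define the *footprint* at $w$ by $F(w)=\{\theta_{ww'}(i_{w'}):w'\in W_k\}$. Its size does not depend on $w$. Call the configuration *spread* if this size is $|W_k|$. Being spread is an open condition, and every 0-configuration is spread.

**Step 2: Spread configurations can be doubled.** We apply Lemma 3(a) with $u_k=0\cdots0$, with $O_2$ the set of spread configurations, and with the other $O_m$ empty.

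Suppose $P_k$ is a large closed set of spread configurations. Fix $B\in\mathcal I$, and let $P$ be the Borel set of members of $P_k$ that avoid $B$. Write $c_\gamma$ and $F_\gamma$ for the criterion and footprint of $\gamma$ at $u_k$, and put $r=2^k$. Among pairs $(c,F)$ with $F\subseteq\mathbb N$ and $|F|=r$, consider
$$\mathcal A=\{(c,\theta F_\gamma):\gamma\in P,\ c_\gamma\xrightarrow{\theta}c\}.$$
This set is analytic. It is invariant under the analytic equivalence relation that identifies $(c,F)$ with $(c',\theta F)$ whenever $c\xrightarrow{\theta}c'$.

Suppose some section $\mathcal A_c$ contains disjoint sets $\theta F_\gamma$ and $\theta'F_{\gamma'}$. Join $\gamma$ to $\gamma'$ by a link carrying $\theta'^{-1}\theta$. The result avoids $B$ and has footprint $F_\gamma\cup\theta^{-1}\theta'F_{\gamma'}$, of size $2r$. This is what Lemma 3(a) requires.

It remains to exclude the possibility that, for every $c$, any two members of $\mathcal A_c$ intersect. For a set $\mathcal G$ of pairs, let
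$$\mathcal G^\perp=\{(c,F):F\text{ is disjoint from some member of }\mathcal G_c\}.$$
In the case to be excluded, $\mathcal A$ and $\mathcal A^\perp$ are disjoint invariant analytic sets. Lemma 2 gives an invariant Borel set $\mathcal G\supseteq\mathcal A$ disjoint from $\mathcal A^\perp$. Then $\mathcal G'=\mathcal G\setminus\mathcal G^\perp$ is invariant and Borel, contains $\mathcal A$, and has pairwise intersecting sections.

Let $Q_c$ be the union of all sets of minimum size that meet every member of $\mathcal G'_c$. It is empty if $\mathcal G'_c$ is empty. Otherwise the minimum size $t$ is at most $r$, since each member of $\mathcal G'_c$ meets all the others. There are at most $r^t$ such minimum sets: each can be built in $t$ steps by taking the first member not yet met, in a fixed enumeration, and adding one of its $r$ elements. So $Q_c$ is finite.

The set $Q=\{(c,i):i\in Q_c\}$ is label-free. It is Borel, because its definition from $\mathcal G'$ uses only countable quantifiers. Thus $Q\in\mathcal I$.

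For every $\gamma\in P$, the footprint $F_\gamma$ meets $Q_{c_\gamma}$. Since $Q$ is label-free, some point of $\gamma$ lies in $Q$. No member of $P_k$ then avoids $B\cup Q$, contradicting largeness.

**Step 3: Attaching theories.** Lemma 3(b) gives a continuous map $\varphi(a)=(c_a,i_a)$ on $\Omega=\{0,1\}^{\mathbb N}$. Let $G$ be the group of finitely supported sequences under addition modulo 2.

If $a+b\in G$, write $a=wv$ and $b=w'v$, and let $\theta_{ba}$ be the renaming $\theta_{w'w}$ of $\gamma^k_v$. By compatibility, it does not depend on $k$. Put
$$j(a,g)=\theta_{a,a+g}(i_{a+g}),\qquad g\in G.$$
This label is continuous in $a$. It is injective in $g$, because the configurations are spread. For $f\in G$ it satisfies
$$j(a+f,g+f)=\theta_{a+f,a}\big(j(a,g)\big).\tag{3}$$

Fix $d_0\in U$. For $\tau\in U^G$, let $x(a,\tau)$ be the list with $\tau(g)$ at label $j(a,g)$ and $d_0$ at all other labels. Let $G$ act on $\Omega\times U^G$ by $f\cdot(a,\tau)=(a+f,\tau(\cdot+f))$. By (3), $x(f\cdot(a,\tau))=\theta_{a+f,a}\,x(a,\tau)$. By (1), the map
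$$\Psi(a,\tau)=\sigma(c_a,x(a,\tau))$$
is therefore $G$-invariant.

**Step 4: The rule is generically constant.** Give $U$ the *discrete* topology, as in the usual proof of Friedman's theorem. Then $\Omega\times U^G$ is completely metrizable, and $G$ acts by homeomorphisms. For $A\subseteq T$, the event $\{x(a,\tau)_m\in A\}$ is the union of an open set and a closed set. Hence $\Psi$ is Borel.

Any two nonempty open sets contain basic sets that, for a common $k$, prescribe only the first $k$ coordinates of $a$ and the values of $\tau$ on $G_k$, the subgroup supported on those coordinates. Choose $f$ that carries one prescribed prefix to the other and has $f_k=1$. Since $G_k+f$ is disjoint from $G_k$, the translate of the first basic set meets the second.

An invariant Borel set and its complement therefore cannot both be nonmeager, as they would then be comeager in a common nonempty open set. Applying this to the preimages of a countable base of $S$ shows that $\Psi$ equals a constant $s^*$ on a comeager set.

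For each $d\in U$, the condition that $\tau$ takes the value $d$ is open and dense. By Baire's theorem, for any countable $D\subseteq U$ there is $(a,\tau)$ with $\Psi(a,\tau)=s^*$ and $D\subseteq\tau(G)$. Take $c=c_a$ and $x=x(a,\tau)$. ∎

### Proof of Proposition 2

Let $e_j(c,i)+1/2$ be the probability that $\sigma$ is correct in period $j$ when $x\sim\lambda$ and $x_i$ is true. Consider functions of $(x,h)$, with $h\in\{0,1\}^j$, under the product of $\lambda$ and counting measure. Put
$$f(x,h)=\sigma(c,x)(h)-\tfrac12,\qquad g_i(x,h)=(2x_i(h)-1)\,\mathbf 1\{x_i\text{ generates }h\}.$$
For fixed $h$, the $g_i$ are independent and have mean zero. Also $\|g_i\|=1$, $\|f\|^2\le2^{j-2}$, and $e_j(c,i)=\langle f,g_i\rangle$. Bessel's inequality gives $\sum_ie_j(c,i)^2\le2^{j-2}$. Hence
$$\rho_1(c,i)=\sum_{j\ge0}\frac{2^{2-j}e_j(c,i)^2}{(j+1)(j+2)}$$
sums over $i$ to at most 1.

Let $A_1,A_2,\dots$ be a countable algebra generating the Borel sets of $S$, and put
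$$\rho_2(c,i)=\sum_{k\ge1}2^{-k}\operatorname{Var}\big(\lambda(\sigma(c,x)\in A_k\mid x_i)\big).$$
The centered functions of distinct $x_i$ form mutually orthogonal subspaces, so $\sum_i\rho_2(c,i)\le1/4$.

Set $\rho=(\rho_1+\rho_2)/2$. It is Borel by Fubini's theorem. It is label-free by (1) and the invariance of $\lambda$ under renamings.

(i) By the Cauchy–Schwarz inequality,
$$\Big(\sum_{j<n}e_j\Big)^2\le\rho_1\sum_{j<n}2^{j-2}(j+1)(j+2)\le2\rho\cdot2^{n-2}n(n+1)\le n^22^n\rho.$$
This is the first claim. For the second, take $n=\lfloor K-2\log_2(K+1)\rfloor$. If $n<1$, the asserted bound is negative. Otherwise $|\sum_{j<n}e_j|\le n/(K+1)\le1$, so at least $n/2-1$ mistakes are expected in the first $n$ periods.

(ii) We use the randomized halving method (see Cesa-Bianchi et al. 1997). If the list is deterministic and the unrefuted theories have positive total weight under $\rho(c,\cdot)$, let $q$ be the share of that weight predicting 1. Predict 1 with probability $\min\{1,\frac12\log_2\frac1{1-q}\}$. In all other situations, toss a coin.

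If the outcome is 0, the mistake probability is at most $\frac12\log_2\frac1{1-q}$. If it is 1, the mistake probability is at most $\frac12\log_2\frac1q$, because $q(1-q)\le1/4$. These bounds telescope. The unrefuted weight starts at no more than 1 and never falls below $\rho(c,i)$, so their sum is at most $K/2$.

(iii) If $\rho$ were everywhere positive, $\lfloor1/\rho\rfloor$ would make the type discriminating. So $\rho_2(c,i)=0$ for some $c$ and $i$, which means that $\sigma(c,x)$ is independent of $x_i$. Conditional on the strategy, the outcomes generated by $x_i$ are independent fair bits. The stage payoffs minus $1/2$ are then bounded martingale differences, and their averages converge to zero almost surely. ∎

### Proof of Proposition 3

For (i), choose rules $\sigma_k$, $k\ge1$, with worst-case regret at most $V+1/k$. Combine them by Lemma 1 with weights $2^{-k}$.

For (ii), we may assume $0\le\delta<V$, since point masses are uninformative. Give $Z$ a Polish topology that makes $z\mapsto d_z$ continuous. Let $L$ be a Polish space that maps continuously onto the relation $\sim$.

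Let $\mathcal I$ consist of the Borel sets $B$ for which some rule satisfies $R(\sigma(z),d_z)\le\delta$ throughout $B$. Lemma 1 shows that $\mathcal I$ is closed under countable unions, and $\delta<V$ gives $Z\notin\mathcal I$.

An *$n$-riddle* is a finite tuple of equivalent cases $z_0,\dots,z_{m-1}$ such that
$$\min_s\max_iR_n(s,d_{z_i})>\delta.\tag{4}$$
Because $S$ is compact, (4) is an open condition on the tuple.

**Step 1: An analytic set $A$ containing no $n$-riddle with $n>k$ lies in a member of $\mathcal I$.** Fix $n>k$. Choose a finite ordered set $S_n$ of strategies that approximates every strategy to within $1/n$ at all histories of length below $n$. For $s\in S_n$, put
$$A_s=\{z:\text{some }z'\in A\text{ has }z'\sim z\text{ and }R_n(s,d_{z'})>\delta+1/n\}.$$
These sets are analytic and invariant. Their intersection is empty, since the witnesses $z'$ for a common point would form an $n$-riddle in $A$.

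By Lemma 2, they have invariant Borel supersets $B_s$ with empty intersection. Let $\sigma_n(z)$ be the first $s\in S_n$ with $z\notin B_s$. This is a rule, and $R_n(\sigma_n(z),d_z)\le\delta+1/n$ for $z\in A$.

Combine the rules $\sigma_n$, $n>k$, by Lemma 1 with weights $1/(n(n+1))$. The resulting rule satisfies
$$R_n(\sigma(z),d_z)\le\delta+\frac1n+\frac{1+\ln(n(n+1))}{\sqrt n}\qquad(z\in A,\ n>k).$$
The Borel set on which its long-run regret is at most $\delta$ contains $A$.

**Step 2: A tree of riddles.** We apply Lemma 3, choosing the words $u_k$ so that each word in $\bigcup_jW_j$ is a prefix of infinitely many of them. To do so, fix in advance a sequence in which every finite string of natural numbers occurs infinitely often. If its $k$th term belongs to $W_j$ for some $j\le k$, pad it with zeros to obtain $u_k$. Otherwise take $u_k=0\cdots0$.

Let $O_m$ consist of the configurations whose points at the words $u_ki$, $i<m$, form an $n$-riddle for some $n>k$. The links already ensure that these points are equivalent, so $O_m$ is open.

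Suppose $P_k$ is large and closed, and let $B\in\mathcal I$. The set
$$A=\{\gamma(u_k):\gamma\in P_k\text{ avoids }B\}$$
is analytic. It lies in no $B'\in\mathcal I$, since some member of $P_k$ avoids $B\cup B'$. By Step 1, it contains an $n$-riddle $z_0,\dots,z_{m-1}$ with $n>k$. Choose $\gamma_i\in P_k$ avoiding $B$ with $\gamma_i(u_k)=z_i$, and choose links from $z_0$ to the other $z_i$. This verifies the hypothesis of Lemma 3(a).

We obtain a continuous map $\varphi:\Omega\to Z$ with two properties:

- If $a$ and $b$ differ in finitely many coordinates, then $\varphi(a)\sim\varphi(b)$.
- For every $k$, the cases $\varphi(u_k\,i\,00\cdots)$, $i<m_k$, form an $n$-riddle for some $n>k$.

**Step 3: Every word has a difficult random extension.** For a word $w$, define
$$\underline R_n(s,w)=\min\{R_n(s,d_{\varphi(a)}):a\in\Omega\text{ extends }w\}.$$
We claim that for each word $w$ and each $N$, there are $n>N$ and a finitely supported random word $w'$ extending $w$ such that
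$$\mathbb E\,\underline R_n(s,w')\ge\delta\quad\text{for every }s\in S.\tag{5}$$

Choose $k\ge N$ with $u_k$ extending $w$, and take the riddle from Step 2. The function $R_n$ is affine in finitely many coordinates of $s$. The finite-dimensional minimax theorem therefore gives probabilities $q_i$ with
$$\min_s\sum_iq_iR_n\big(s,d_{\varphi(u_ki00\cdots)}\big)>\delta.$$
The map $(s,a)\mapsto R_n(s,d_{\varphi(a)})$ is uniformly continuous on the compact space $S\times\Omega$. Hence (5) holds if $w'$ equals, with probability $q_i$, a sufficiently long prefix of $u_k\,i\,00\cdots$.

**Step 4: Independent blocks.** We construct integers $0=\ell_0<\ell_1<\cdots$ and independent random blocks $b_t$, where $b_t$ fills coordinates $\ell_t,\dots,\ell_{t+1}-1$.

Given $\ell_t$, list *all* words in $W_{\ell_t}$ as $w^1,\dots,w^M$. Start with the empty string $v^0$. For $r=1,\dots,M$, apply (5) to the word $w^rv^{r-1}$ with $N=t$. This gives a horizon $n_r>t$, determined by $v^{r-1}$, and a random extension, which we write as $w^rv^r$. The string $v^r$ can follow any word in $W_{\ell_t}$, because the alphabet at each coordinate depends only on its position.

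This procedure has finitely many possible results. Choose $\ell_{t+1}$ larger than $\ell_t$ plus the length of every possible $v^M$, and pad $v^M$ with zeros to obtain $b_t$. Use fresh randomness for each block.

Let $a=b_0b_1\cdots$, and let $\nu$ be the distribution of $\varphi(a)$. The preimage under $\varphi$ of an invariant $\nu$-measurable set is unaffected by finitely many changes of coordinates. It is therefore independent of every finite collection of blocks, and has probability 0 or 1. Thus $\nu$ is uninformative, and every invariant $\nu$-measurable map into $S$ is almost surely constant.

**Step 5: Every strategy fails.** Fix $s\in S$. At stage $t$, let $r$ be the index for which $w^r=b_0\cdots b_{t-1}$, and set
$$X_t=\underline R_{n_r}(s,w^rv^r).$$
The index $r$ is determined by earlier stages, and the draws at stage $t$ are independent of those stages. By (5), the expectation of $X_t$ conditional on all earlier stages is at least $\delta$.

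Since $0\le X_t\le1$, the strong law for martingale differences gives $\liminf_N\frac1N\sum_{t<N}X_t\ge\delta$ almost surely. In particular, $\limsup_tX_t\ge\delta$.

The sequence $a$ extends $w^rv^r$, so $R_{n_r}(s,d_{\varphi(a)})\ge X_t$, where $n_r>t$. Hence $R(s,d_z)\ge\delta$ for $\nu$-almost every $z$. Every rule is almost surely equal to some fixed strategy, which proves (ii).

For (iii), part (ii) shows that the right side of (2) is at least $V$. Conversely, under any uninformative lottery, an optimal rule equals some strategy $s$ almost surely, and this strategy has $R(s,d_z)\le V$ almost surely. ∎

### Proof of Proposition 4

Suppose the entropy condition holds, and let $\nu$ be uninformative. After each history, predict the outcome that is more likely under $\nu$. Each mistake at least halves $\nu[h_n(z)]$, so there are at most $-\log_2\nu[h_n(z)]=o(n)$ mistakes almost surely. By Proposition 3, $V=0$ and this value is attained.

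Conversely, suppose a rule learns in every case, and let $\nu$ be uninformative. The rule is almost surely equal to one strategy. Rounding its probabilities to the nearer of 0 and 1 at most doubles each mistake probability, so some pure strategy makes $o(n)$ mistakes almost surely.

Fix $0<\varepsilon<1/2$, and let $\beta(\varepsilon)$ be the binary entropy of $\varepsilon$. A history is determined by the periods in which the pure strategy errs. So at most $2^{n\beta(\varepsilon)}$ histories of length $n$ contain at most $\varepsilon n$ mistakes. The probability that $h_n(z)$ is one of these and also satisfies $\nu[h_n(z)]\le2^{-n(\beta(\varepsilon)+\varepsilon)}$ is at most $2^{-\varepsilon n}$. By the Borel–Cantelli lemma,
$$\limsup_n\big(-\tfrac1n\log_2\nu[h_n(z)]\big)\le\beta(\varepsilon)+\varepsilon\quad\text{almost surely}.$$
Let $\varepsilon$ decrease to zero along a sequence. ∎
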